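# Impatience and Sustained Growth in the Multisector "AK Model": Classification of Long-Run Growth Rates and Poverty Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which long-run growth rates of consumption can be optimal in the multisector AK model of Freni, Gozzi and Salvadori. We assume an irreducible input matrix $A$ with Frobenius root $\lambda_{PF}$, uniform depreciation $\delta<\lambda_{PF}^{-1}$, positive initial stocks and finite optimal utility. The steady state growth rate depends on $A$ only through $\lambda_{PF}$ and the own-input coefficient $a_{11}>0$ of the consumption good. We fix these two numbers, depreciation and preferences, let the matrix and its order vary, and determine exactly the set of optimal long-run growth rates. It is a half-open interval or a point, and the steady state rate is its least element. A growing steady state requires a discount rate $\rho<\lambda_{PF}^{-1}-\delta$, but sustained growth is optimal for some such technology if and only if $\rho<a_{11}^{-1}-\delta$. For moderate depreciation and each sufficiently high discount rate, we also find an open set of positive $7\times7$ matrices with a poverty trap: optimal consumption grows exponentially from one open cone of initial stocks and stays bounded from another.

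**Key words:** Endogenous growth, AK model, unbalanced growth, von Neumann rate, poverty trap, Non-substitution Theorem.

## 1 Introduction

In the one-sector AK model [15], consumption grows exactly when the net return on capital exceeds the discount rate $\rho$. Freni, Gozzi and Salvadori [5] extend the model to many capital goods and classify its price supported steady states. For these states the rule survives, with the von Neumann rate $\lambda_{PF}^{-1}-\delta$ as the net return. Their classification also involves a second number, the amount $a_{11}$ of the consumption good needed in its own production. It appears to matter only for economies in decline.

In this paper we ask whether the classification tells us how fast optimal paths grow. Convergence is a separate issue, since a path could oscillate forever and still have the steady state trend. The sharpest form of the question is whether an agent too impatient for any steady state to grow may nevertheless choose to grow forever.

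She may. Suppose that $m$ capital goods are arranged in a circle, that each is produced by means of the next, and that the consumption good requires all of them. An impatient agent consumes as much as the scarcest stock allows. What is left of the other stocks can only be invested, and this investment moves the bottleneck round the circle. For $m\ge5$ it also enlarges the disproportion between the stocks, so that investment never ends. The idea that one shortage calls forth the next is Hirschman's [8]. Here it describes an optimum of a convex economy.

Under the assumptions of Subsection 2.2 we obtain:

- bounds on the growth of every optimal path;
- the exact set of long-run growth rates compatible with given $\lambda_{PF}$, $a_{11}$, depreciation and preferences, when the number of commodities is unrestricted;
- open sets of positive matrices, with small $a_{11}$ and a high discount rate, for which two open cones of initial stocks lead to different growth rates.

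Existence and duality for the model are developed further in [4, 6]. Sufficient conditions for sustained growth in convex and more general models, which compare productivity with impatience, are given in [3, 7, 10]. The discrete time turnpike theorems of Dasgupta and Mitra [2], Kaganovich [12] and Jensen [9] tie long-run behavior to balanced growth, and in [12] the interest rate is asymptotically independent of preferences. Neither conclusion carries over to the present model.

Optimal cycles were obtained by Benhabib and Nishimura [1] and, with endogenous growth, by Nishimura and Shigoka [14]. Those cycles bifurcate from a steady state, whereas ours can grow when no steady state does. Matsuyama [13] finds faster growth along cycles than along the balanced path, in an economy with innovation and monopoly. That non-Frobenius eigenvalues can dominate full-capacity Leontief dynamics is classical; see Jorgenson [11]. We know of no earlier determination of the set of optimal growth rates, and of no earlier poverty trap of this kind.

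Section 2 presents the model and Section 3 the optimality conditions. Section 4 contains the classification, Section 5 the poverty trap, and Section 6 an interpretation. Two proofs are placed in the appendices.

## 2 The Model

### 2.1 The optimal control problem

There are $n\ge2$ commodities, and only the first is consumed. Process $i$, run at unit intensity, yields a unit flow of commodity $i$ and occupies a stock $a_{ij}$ of commodity $j$. A locally integrable strategy $(x,c)$ is admissible from $\bar s$ if
$$\dot s=x-\delta s-ce_1,\quad s(0)=\bar s,\qquad x\ge0,\quad c\ge0,\quad z:=s-A^\top x\ge0. \tag{1}$$
Thus $z$ is the vector of idle stocks. The agent maximizes
$$U(c)=\int_0^\infty e^{-\rho t}u(c(t))\,dt,$$
where $u(c)=c^{1-\sigma}/(1-\sigma)$ with $\sigma>0$, and $u=\log$ if $\sigma=1$. The value function $V_A$ is concave and nondecreasing. Tails of optimal paths are optimal, and multiplying $\bar s$ by a positive constant multiplies the optimal paths by that constant.

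### 2.2 Main Assumptions

**Assumption 2.1** *$A$ is nonnegative and irreducible, and $a_{11}>0$.*

Its Frobenius root then satisfies $\lambda_{PF}>a_{11}$. We write $\Gamma=\lambda_{PF}^{-1}$ and $\alpha=a_{11}^{-1}$, so that $\Gamma<\alpha$.

**Assumption 2.2** *Used and idle stocks depreciate at the same rate $\delta\in[0,\Gamma)$.*

This is more restrictive than [5], where idle stocks may decay faster and $\delta=\Gamma$ is allowed.

**Assumption 2.3** *$\bar s>0$.*

**Assumption 2.4** *$\rho>(\Gamma-\delta)(1-\sigma)$.*

Set
$$g_0=\frac{\Gamma-\delta-\rho}{\sigma},\qquad g_1=\frac{\alpha-\delta-\rho}{\sigma},$$
$$g_*=\max\{g_0,\min\{-\delta,g_1\}\},\qquad g^*=\min\{\Gamma-\delta,g_1\}.$$
A steady state is a path on which $x$ and $c$ grow at a common constant rate. We consider only steady states that are price supported in the sense of [5], and these are optimal. We use two results that hold under the assumptions above.

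- An optimal strategy with finite utility exists, and its consumption path is unique [5, Theorem 3.1].
- Steady states exist, and all of them have growth rate $g_*$ [5, Theorem 6.11].

### 2.3 Removing depreciation

Multiplying $s,x,c$ by $e^{\delta t}$ gives an equivalent problem with no depreciation and discount rate $\rho+\delta(1-\sigma)$. The assumptions are preserved. All growth rates, including $g_0,g_1,g_*,g^*$, increase by $\delta$. **In Section 3, in all proofs and in the appendices we therefore take $\delta=0$.** The letter $C$ denotes positive constants that may change from line to line.

## 3 Optimality Conditions

The first statement is a present value form of [5, Theorem 5.1].

**Lemma 3.1 (Sufficient conditions).** *Let $A\ge0$ and $\bar s\ge0$ be arbitrary, and let $(x,c)$ be admissible with $c>0$ and $U(c)$ finite. Suppose that $q\ge0$ is integrable and that $p(t)=\int_t^\infty q$ satisfies*
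$$p_1=e^{-\rho t}c^{-\sigma},\quad p\le Aq,\quad x^\top(Aq-p)=0,\quad z^\top q=0,\quad \lim_{t\to\infty}s^\top p=0.$$
*Then $(x,c)$ is optimal, and every optimal $(x',c')$ has $c'=c$ and $z'^\top q=0$ a.e.*

**Proof.** For any admissible $(x',c')$,
$$\tfrac{d}{dt}(s'^\top p)=-p_1c'-x'^\top(Aq-p)-z'^\top q.$$
Hence $\int p_1c'+\int z'^\top q\le\bar s^\top p(0)=\int p_1c$. By concavity,
$$U(c')-U(c)\le\int p_1(c'-c)\le-\int z'^\top q,$$
and the first inequality is strict unless $c'=c$ a.e. ∎

**Proposition 3.2 (Necessary conditions).** *Let Assumptions 2.1–2.4 hold and let $(x,c)$ be optimal. Then $c>0$ a.e. Put $\psi=e^{-\rho t}c^{-\sigma}$ and $W(t)=\int_t^\infty\psi c<\infty$. After changing $c$ on a null set, the following hold for $t>0$.*

*(i) $\psi$ is nonincreasing. It is constant on every open interval on which $z_1$ is bounded away from zero.*

*(ii) $c\le(\alpha+\rho/\sigma)s_1$.*

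*(iii) $\psi s_1\le W$.*

*(iv) $\psi(t)=O(e^{-\Gamma t})$ as $t\to\infty$.*

*(v) $\int_t^\infty\psi\le a_{11}\psi(t)+CW(t)$ for a.e. $t$.*

**Proof.** See Appendix A. ∎

## 4 Long-run growth rates

### 4.1 Bounds for all optimal paths

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $t^{-1}\log c(t)$ along an optimal path, with $c$ as in Proposition 3.2. If they agree, their common value is the *long-run growth rate*. Growth is *sustained* if $\underline\gamma>0$.

**Proposition 4.1** *Let Assumptions 2.1–2.4 hold. Then $\overline\gamma\in[g_*,g^*]$ if $\sigma\le1$, and $\underline\gamma\in[g_*,g^*]$ if $\sigma\ge1$. If $g_1>-\delta$, no optimal path has long-run growth rate $g^*$.*

**Proof.** Let $Av=\lambda_{PF}v$ with $v>0$ and $v_1=1$, and put $Z=s^\top v$. Then
$$\dot Z=(\Gamma-\phi)Z,\qquad \phi:=(\Gamma z^\top v+c)/Z\ge0. \tag{2}$$
The labels (i)–(v) below refer to Proposition 3.2. By (2), (ii) and (iv), we have $g_0\le\underline\gamma\le\overline\gamma\le\Gamma$.

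Let $\gamma$ stand for $\overline\gamma$ if $\sigma<1$, for $\underline\gamma$ if $\sigma>1$, and for either if $\sigma=1$. Put $\nu=\rho-(1-\sigma)\gamma$. If $\sigma\le1$, then $\nu\ge\rho-(1-\sigma)\Gamma$. If $\sigma>1$, then $\nu\ge\rho-(1-\sigma)g_0=\Gamma-g_0$. In both cases $\nu>0$ by Assumption 2.4. Since $\psi c=e^{-\rho t}c^{1-\sigma}$,
$$W(t)\le e^{-\nu t+o(t)}. \tag{3}$$

*Step 1: $\gamma\le g_1$.* By (iii),
$$\frac{d}{dt}\log\frac{s_1}{W}=\frac{x_1}{s_1}-\frac{c}{s_1}+\frac{\psi c}{W}\le\frac{x_1}{s_1}\le\alpha. \tag{4}$$
With (ii) this gives $c\le Ce^{\alpha t}W$. So $\gamma\le\alpha-\nu$, which means $\gamma\le g_1$.

*Step 2: $\gamma\ge\min\{0,g_1\}$.* Put $\Psi(t)=\int_t^\infty\psi$. By (v), $\frac{d}{dt}(e^{\alpha t}\Psi)\le Ce^{\alpha t}W$. Hence
$$\psi(t+1)\le\Psi(t)\le e^{-\min\{\alpha,\nu\}t+o(t)}.$$
Thus $\rho+\sigma\gamma\ge\min\{\alpha,\nu\}$, so $\gamma\ge g_1$ or $\gamma\ge0$. This proves the first assertion.

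*Step 3: the long-run growth rate cannot be $\Gamma$.* Suppose that it is. By (ii) and (2), $\phi$ has time average zero. The ratio $c/s_1$ is bounded by (ii), while (iii) and (3) give
$$\int_0^t c/s_1\ge\log\frac{W(0)}{W(t)}\ge\nu t+o(t).$$
For each integer $k\ge1$ we have $c/s_1\le k\phi$ wherever $s_1\ge Z/k$. So the set $\{s_1<Z/k\}$ has positive lower density. The set of $t$ with $\int_{t-k}^t\phi<1/k$ has density one. Choose $t_k>k$ in both sets.

Since $x$ and $c$ are $O(Z)$, the paths $s(t_k+\cdot)/Z(t_k)$ are bounded and equi-Lipschitz on compact subsets of $(-\infty,0]$. A subsequence converges to a nonnegative, nondecreasing path $\tilde s$ with
$$\tilde s=A^\top\dot{\tilde s},\qquad \tilde s^\top v=e^{\Gamma t},\qquad \tilde s_1(0)=0.$$
Some $\tilde s_i(0)$ is positive. For any such $i$, the function $\tilde s_i$ is not constant, because it vanishes at $-\infty$. Hence $\tilde s_j(0)>0$ whenever $a_{ij}>0$. Irreducibility gives $\tilde s_1(0)>0$, a contradiction.

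*Step 4: if $g_1>0$, the long-run growth rate cannot be $g_1$.* Suppose that it is. Then $s_1/W\ge e^{\alpha t+o(t)}$ by (ii) and (3). By (4), the nonnegative function $\chi=1-a_{11}x_1/s_1$ has time average zero.

Choose distinct indices $j_0=1,j_1,\dots,j_k$, with $k\ge1$, such that $a_{j_lj_{l+1}}>0$ for $l<k$ and $a_{j_k1}>0$. The constraints give $\dot s_{j_l}\le Cs_{j_{l+1}}$ for $l<k$, and $\dot s_{j_k}\le C\chi s_1$. For any $\eta>0$, the sum $Y=\sum_l\eta^{-l}s_{j_l}$ therefore satisfies
$$\dot Y\le C(\eta+\eta^{-k}\chi)Y,$$
with $C$ independent of $\eta$. By (ii), $\overline\gamma\le C\eta$. Letting $\eta\to0$ contradicts $g_1>0$. ∎

### 4.2 Wheels

A *wheel* is a set of commodities $[j]$, $j\in\mathbb Z_m$, in which process $[j]$ uses $b$ units of commodity $[j+1]$. We first describe its quantities and then its prices.

Let $\theta\in(0,\pi/2)$ be a multiple of $2\pi/m$, and define $\gamma,\omega>0$ by $b(\gamma+\mathrm i\omega)=e^{\mathrm i\theta}$. For $t\in\mathbb R$ put
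$$f_j=e^{\gamma t}\cos(\omega t+j\theta),\quad F=\max_jf_j,\quad K=\frac1b\int_{-\infty}^tF,\quad w_j=K-f_j. \tag{5}$$
Then $b\dot f_j=f_{j+1}$ and $\sum_jf_j=0$. Therefore
$$b\dot w_j=F-f_{j+1}=w_{j+1}-\min_iw_i\ge0. \tag{6}$$
So if an outside user takes the amount $\min_iw_i=K-F$ of each stock $w_j$, the wheel employs exactly what remains. Process $[j]$ stops while its input is the bottleneck.

The next lemma finds rentals with a prescribed total $Q$ under which only the stopped process would make a loss. The function $h$ represents the cost of other inputs.

**Lemma 4.2** *Let $br>1$, and let $(E_j)_{j\in\mathbb Z_m}$ be a measurable partition of $[0,\infty)$. Let $Q,h\ge0$ be measurable and bounded by $Ce^{-rt}$. Suppose that $L:=b(Q+h)-\int_t^\infty Q$ is nonnegative and that*
$$\int_{E_j\cap[t,\infty)}L\ \ge\ b^2h(t)/m\qquad\text{for all $j$ and a.e. $t$.} \tag{7}$$
*Then there are $q_j\ge0$, bounded by a multiple of $e^{-rt}$, with $\sum_jq_j=Q$ and*
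$$b(q_{j+1}+h/m)=\int_t^\infty q_j+L\,\mathbf 1_{E_{j+1}}. \tag{8}$$

**Proof.** Solving (8) for $q_{j+1}$ defines a contraction, with constant $1/(br)$, in the norm $\max_j\|e^{rt}q_j\|_\infty$. By (7) it preserves the nonempty closed set on which $bq_j\ge L\mathbf 1_{E_j}$ for all $j$. Its fixed point is therefore nonnegative.

The sum $\Sigma=\sum_j q_j$ solves $b(\Sigma+h)=\int_t^\infty\Sigma+L$. So does $Q$, and the same contraction estimate gives $\Sigma=Q$. ∎

### 4.3 The classification theorem

**Theorem 4.3** *Fix $0<a<\lambda$, and let $\delta,\rho,\sigma$ satisfy Assumptions 2.2 and 2.4 with $\lambda_{PF}=\lambda$. Let $\mathcal S$ be the set of long-run growth rates of optimal paths, as $A$ ranges over the irreducible nonnegative matrices of all orders with $a_{11}=a$ and $\lambda_{PF}=\lambda$, and $\bar s$ ranges over positive stocks.*

1. *If $\rho<a^{-1}-\delta(1-\sigma)$, then $g_*<g^*$ and $\mathcal S=[g_*,g^*)$.*
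2. *If $\rho\ge a^{-1}-\delta(1-\sigma)$, then $\mathcal S=\{g_*\}=\{g_1\}$.*

**Proof.** With $\delta=0$, case 1 is $g_1>0$. Then $g_*=\max\{g_0,0\}<g^*$. In case 2, $g_*=g^*=g_1$. Proposition 4.1 shows that $\mathcal S$ is no larger than stated.

The $2\times2$ matrix with both rows equal to $(a,\lambda-a)$ is positive, so its steady states have positive stocks. Thus $g_*\in\mathcal S$.

It remains to attain a given $\gamma\in(g_*,g^*)$ in case 1. With $r=\rho+\sigma\gamma$ we have
$$0<\gamma<\lambda^{-1}<r<a^{-1}. \tag{9}$$

*Step 1: the technology.* Let $m$ be a large prime, and let $\theta$ be the least multiple of $2\pi/m$ strictly greater than $\arccos(\lambda\gamma)$. Put
$$b=\gamma^{-1}\cos\theta<\lambda,\qquad \omega=\gamma\tan\theta,\qquad \mu=(\lambda-a)(\lambda-b)>0.$$
As $m\to\infty$, we have $b\to\lambda$ and $\mu\to0$, and $\omega$ has a finite positive limit.

The commodities are $1$, $2$ and a wheel. The nonzero coefficients are
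$$a_{11}=a,\quad a_{12}=1,\qquad a_{21}=\mu,\quad a_{2[j]}=1,\qquad a_{[j]1}=b\mu/m,\quad a_{[j][j+1]}=b.$$
This matrix is irreducible. The positive vector with $v_1=1$, $v_2=\lambda-a$ and $v_{[j]}=b(\lambda-a)/m$ satisfies $Av=\lambda v$. Hence $\lambda_{PF}=\lambda$.

*Step 2: quantities.* Using (5), set
$$s_{[j]}=w_j,\quad x_{[j]}=\dot w_j,\quad x_2=K-F,\quad x_1=s_2=\int_{-\infty}^tx_2,$$
$$s_1=ax_1+\mu K,\qquad c=x_1-ax_2-\mu F/b.$$
The state equation holds. By (6) and the identity $\sum_jx_{[j]}=mF/b$, we have $z=0$.

Write $X\simeq Y$ if $X/Y\to1$ as $m\to\infty$, uniformly in $t$ outside a null set. Since $m$ is prime, the angles $j\theta$ run through all multiples of $2\pi/m$ modulo $2\pi$. Hence
$$e^{-\gamma t}F=\cos\operatorname{dist}\big(\omega t,\tfrac{2\pi}{m}\mathbb Z\big),$$
so $F\simeq e^{\gamma t}$ and $\dot F\simeq\gamma e^{\gamma t}$. With $B=(\lambda\gamma)^{-1}-1>0$, it follows that
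$$x_2\simeq Be^{\gamma t},\quad \dot x_2\simeq\gamma x_2,\quad x_1\simeq x_2/\gamma,\quad c\simeq(\gamma^{-1}-a)Be^{\gamma t},\quad \dot c\simeq\gamma c.$$
For large $m$ the path is therefore admissible and its stocks are positive. Its long-run growth rate is exactly $\gamma$, since $e^{-\gamma t}c$ is periodic and positive.

*Step 3: prices.* Put
$$p_1=e^{-\rho t}c^{-\sigma},\quad q_1=-\dot p_1,\quad q_2=p_1-aq_1,\quad p_2=\int_t^\infty q_2.$$
Then $p_1\simeq B'e^{-rt}$ for a constant $B'>0$ independent of $m$. Moreover $q_1\simeq rp_1$, $q_2\simeq(1-ar)p_1$ and $p_2\simeq(r^{-1}-a)p_1$. All are positive for large $m$, by (9).

Apply Lemma 4.2 with $h=\mu q_1$, $Q=p_2-h$ and $E_j=\{f_j=F\}$, breaking ties arbitrarily. For large $m$ we have $br>1$, and
$$Q\simeq p_2,\qquad L\simeq(\lambda-r^{-1})p_2>0.$$
Each $E_j$ occupies a fraction $1/m$ of every interval of length $2\pi/\omega$. So the left side of (7) is at least $B''e^{-rt}/m$, with $B''>0$ independent of $m$. The right side is $O(\mu)e^{-rt}/m$. Hence (7) holds for large $m$.

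Take the resulting $q_j$ as the rentals $q_{[j]}$. Processes $1$ and $2$ break even. By (8), $(Aq-p)_{[j]}=L\mathbf 1_{E_{j+1}}\ge0$, and $x_{[j]}=0$ on $E_{j+1}$ by (6). Finally, $\gamma<r$ implies that $U(c)$ is finite and that $s^\top p\to0$. The path is optimal by Lemma 3.1. ∎

**Corollary 4.4** *In the setting of Theorem 4.3, steady states grow if and only if $\rho<\lambda^{-1}-\delta$. Sustained growth is optimal for some $A$ and some $\bar s>0$ if and only if $\rho<a^{-1}-\delta$.*

**Proof.** In the original variables the two conditions are $g_*>0$ and $g^*>0$. Proposition 4.1 gives $\underline\gamma\le g^*$ for every $\sigma$. Theorem 4.3 supplies a positive rate when $g^*>0$. ∎

## 5 Robustness and poverty traps

The paths just constructed use a symmetric matrix and special initial stocks. The next theorem shows that growth under great impatience needs neither.

**Theorem 5.1** *For each integer $m\ge5$ there is $R_m\ge1$, with $R_5=1$, such that the following holds. Let $\lambda,\sigma,\varepsilon>0$ and $0\le\delta<\lambda^{-1}$, and suppose that $\lambda[\rho+\delta(1-\sigma)]>1$.*

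*Then there is a nonempty open set of strictly positive matrices of order $m+2$, depending on these data, with $|\lambda_{PF}-\lambda|<\varepsilon$ and $a_{11}<\varepsilon$. Each of them satisfies Assumptions 2.1, 2.2 and 2.4 and has the following properties.*

1. *All steady states have growth rate $-\delta$.*
2. *From every stock in a nonempty open cone, both $\underline\gamma$ and $\overline\gamma$ are within $\varepsilon$ of $\lambda^{-1}\cos(2\pi/m)-\delta$.*
3. *If $\lambda[\rho+\delta(1-\sigma)]>R_m$, then from every stock in another nonempty open cone, $e^{\delta t}c(t)$ is eventually constant along the optimal path.*

**Proof.** See Appendix B. ∎

**Remark 5.2** Take $m=5$, $\lambda\delta<\cos(2\pi/5)$ and $\varepsilon$ small. Then the same seven-commodity economy grows exponentially from one open cone and stagnates or declines from another. Since both sets are cones, a country that starts with less of every commodity can overtake a richer one with the same technology and preferences. For large $m$, the rate in part 2 is close to the von Neumann rate, however large $\rho$ is.

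## 6 Growth rates and the real rate of profit

On a path with long-run growth rate $\gamma$, the own rate of return of the consumption good has time average $r=\rho+\sigma\gamma$. As $\rho$ varies, the steady states trace three segments in the $(r,\gamma)$ plane [5, Subsection 6.5]. Two of them are the left and lower sides of the rectangle
$$\lambda_{PF}^{-1}-\delta<r<a_{11}^{-1}-\delta,\qquad -\delta<\gamma<\lambda_{PF}^{-1}-\delta.$$
By Theorem 4.3, every interior point of this rectangle occurs on an optimal path, for a suitable $\rho$ and a suitable matrix with the same $\lambda_{PF}$ and $a_{11}$.

The Non-substitution Theorem fixes $r$ when all processes break even at the same time. On a wheel, every process is operated in every cycle, but at almost every moment one is stopped and would make a loss. This is enough to free $r$ from the von Neumann rate. Technology then fixes the growth rate, through a complex eigenvalue of $A$, and preferences fix the rate of profit.

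Some questions remain open. We have not shown that every optimal path has a long-run growth rate, nor found the least number of commodities needed for these phenomena. Robustness has been proved only for small $a_{11}$ and near the rates in Theorem 5.1.

## A Proof of Proposition 3.2

Finiteness of $W$ follows from finiteness of $U(c)$ if $\sigma\ne1$, and from $\rho>0$ if $\sigma=1$.

Let $c'$ be any admissible consumption path. As $\xi\downarrow0$, the quotient
$$e^{-\rho t}\,\frac{u(c+\xi(c'-c))-u(c)}{\xi}$$
increases to $\psi(c'-c)$. For $\xi\le1/2$ it is bounded below by the integrable function $2e^{-\rho t}[u(c/2)-u(c)]$. Its integral is nonpositive by optimality. Monotone convergence gives
$$\int_0^\infty\psi c'\le\int_0^\infty\psi c. \tag{10}$$
Here $\psi=+\infty$ where $c=0$. Taking $x'=0$ and $c'=\bar s_1e^{-t}$ therefore shows that $c>0$ a.e.

*Proof of (i).* Let $t<t'$ be Lebesgue points of $c$, $\psi$ and $\psi c$, at which $c>0$. It is admissible to store the consumption of $[t,t+h]$ and spread it evenly over $[t',t'+h]$. Apply (10), divide by $h$ and let $h\to0$. This gives $\psi(t')\le\psi(t)$.

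If $z_1$ is bounded away from zero on an open interval containing both points, the opposite transfer is also admissible for small $h$, and equality follows. We now choose $c$ so that $\psi$ is nonincreasing and right-continuous.

*Proof of (ii).* From $\dot s_1\le\alpha s_1-c$ and $s_1\ge0$ we get
$$s_1(t)\ge\int_0^\infty e^{-\alpha\tau}c(t+\tau)\,d\tau.$$
By (i), $c(t+\tau)\ge e^{-\rho\tau/\sigma}c(t)$. Also $\alpha+\rho/\sigma>0$ by Assumption 2.4, and (ii) follows.

*Proof of (iii).* Stop all production at time $t$ and consume $s_1(t)$ evenly over $[t,t+h]$. Apply (10) and let $h\to0$.

*Proof of (iv).* Choose $0<\tilde s\le\bar s$ with $A^\top\tilde s=\lambda_{PF}\tilde s$. Run $x'(\tau)=\Gamma e^{\Gamma\tau}\tilde s$ without consumption until time $t-1$. Then stop, and consume $e^{\Gamma(t-1)}\tilde s_1$ evenly over $[t-1,t]$. By (10) and (i), $e^{\Gamma(t-1)}\tilde s_1\psi(t)\le W(0)$.

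*Proof of (v).* Choose $\kappa>0$ with $\kappa a_{1j}\le\bar s_j$ for all $j\ge2$. For small $h$, define $\xi\in(0,1)$ by $\xi\kappa a_{11}=\int_{t-h}^tc$. Omit consumption on $[t-h,t]$, and after time $t$ use
$$x'=(1-\xi)x+\xi\kappa e_1,\qquad c'=(1-\xi)c+\xi\kappa.$$
The stock at time $\tau\ge t$ is $(1-\xi)s(\tau)+\xi(s(t)+\kappa a_{11}e_1)$, so this strategy is admissible. By (10),
$$\kappa\int_t^\infty\psi\le\kappa a_{11}\psi(t-h)+W(t).$$
Let $h\to0$ at a continuity point of $\psi$. ∎

## B Proof of Theorem 5.1

Here $\delta=0$ and $\rho\lambda>1$. Put $\theta=2\pi/m$ and $\beta=\lambda^{-1}\cos\theta>0$.

The commodities are $1$, $2$ and a wheel. We write $s=(s_1,s_2,w)$, with $w_j=s_{[j]}$. For a number $d\in(0,\lambda]$ chosen below, let $A^0$ have the nonzero entries
$$a_{1[j]}=1,\qquad a_{[j][j+1]}=\lambda,\qquad a_{[0]2}=1,\qquad a_{22}=d.$$
This matrix is reducible and has spectral radius $\lambda$. For $A>0$ put
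$$\Delta(A)=\max\Big\{\max_{i,j}|a_{ij}-a^0_{ij}|,\ a_{21}/a_{2[0]}\Big\}.$$
The open set in the theorem will be $\{A>0:\Delta(A)<\Delta_0\}$, which is nonempty for every $\Delta_0>0$. For small $\Delta_0$, its elements have $\lambda_{PF}$ close to $\lambda$, small $a_{11}$, and $\Gamma<\rho<\alpha$. This gives the assumptions and part 1.

A hat on a vector or matrix denotes deletion of commodity 2 and process 2.

### B.1 The limit economy

For $w>0$, let $w(t)$ solve
$$\lambda\dot w_j=w_{j+1}-M,\qquad M=\min_jw_j,\qquad w(0)=w. \tag{11}$$
The *greedy path* has these wheel stocks, with $s_1=0$, $x_{[j]}=\dot w_j$ and $c=x_1=M$. Denote its utility by $V^0(w)$.

Write $w_j=K-f_j$ with $\sum_jf_j=0$. Then (11) becomes
$$\lambda\dot f_j=f_{j+1},\qquad\lambda\dot K=\max_jf_j.$$
The $k$-th Fourier mode of $f$ grows at rate $\lambda^{-1}\cos k\theta$. In particular $w(t)=O(e^{\beta t})$, and the amplitude
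$$y(w)=\frac2m\Big|\sum_jw_je^{-\mathrm ij\theta}\Big|$$
satisfies $y(w(t))=e^{\beta t}y(w)$.

Let $w^\circ$ be the solution (5) with $b=\lambda$ and $\gamma=\beta$. Since the modes $k=\pm1$ dominate, there is $\beta'\in(0,\beta)$ with the following property. If $y(w)=1$, then for a suitable phase $\tau$,
$$w(t)=e^{-\beta\tau}w^\circ(t+\tau)+O(e^{\beta't}), \tag{12}$$
uniformly for bounded $w$.

Each $w_j^\circ$ is positive, because it vanishes at $-\infty$, is nondecreasing, and increases in every period. So we can choose a compact set $N$ of positive vectors in $\{y=1\}$ whose relative interior contains the closed curve $\{e^{-\beta t}w^\circ(t)\}$. Put $2\kappa=\min_{w\in N}\min_jw_j$.

**Lemma B.1** *For the matrix $\hat A^0$ and initial stock $(0,w)$ with $w>0$, the greedy path is the unique optimal path.*

**Proof.** The function $M$ is positive, locally Lipschitz and nondecreasing. So $p_1=e^{-\rho t}M^{-\sigma}$ satisfies $q_1=-\dot p_1>0$ and $\int_t^\infty p_1\le p_1/\rho<\lambda p_1$.

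Apply Lemma 4.2 with $b=\lambda$, $r=\rho$, $Q=p_1$, $h=0$ and $E_j\subseteq\{w_j=M\}$. Lemma 3.1 then gives optimality.

The prices $p_{[j]}$ are nonincreasing and have a positive sum, so one of them never vanishes. By (8), $\lambda q_{[j+1]}\ge p_{[j]}$. Going round the wheel, all rentals are positive a.e.

By Lemma 3.1, every optimal path therefore has $c=M$ and no idle stock. Since commodity 1 is not an input, $s_1=0$ and $x_1=M$. The wheel stocks then solve (11) with this given function $M$, which determines them. ∎

Commodity 2 is needed only intermittently, and we next record that the demand for it has pronounced peaks. Along (11), put
$$D=\dot w_0,\qquad G(t)=\frac1d\int_0^\infty e^{-\tau/d}D(t+\tau)\,d\tau.$$

**Lemma B.2** *There is $R_m\ge1$, with $R_5=1$, such that the following holds for $d=\lambda/R_m$. For some $T_0$, every $w\in N$ has a time $t_0\in[1,T_0]$ with $D(t_0)-G(t_0)\ge1$.*

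**Proof.** By (12) and periodicity, it suffices that $D>G$ at some time along $w^\circ$. This condition depends only on $m$ and $d/\lambda$.

Along $w^\circ$, the locally Lipschitz function $D$ is positive at some times and zero at later times. So $\dot D(t)<0$ for some $t$. At this time, $(D-G)/d\to-\dot D(t)>0$ as $d\to0$. This gives $R_m$.

For $m=5$ and $d=\lambda$, use $\lambda D=F-f_1$ and $\cos(\pi/5)\le e^{-\beta t}F\le1$. They give
$$\lambda e^{-\beta t}(D-G)\ge\cos\frac\pi5-\frac1{1-\cos\theta}+\operatorname{Re}\frac{e^{\mathrm i(\omega t+2\theta)}}{1-e^{\mathrm i\theta}}.$$
The last term has maximum $1/(2\sin(\pi/5))$. At that maximum the right side exceeds $0.80-1.45+0.85>0$. ∎

Fix this $d$, and note that $d\beta<1$. Choose $S>0$ such that
$$D(t)\le(1-d\beta)Se^{\beta t}\qquad(w\in N,\ t\ge0). \tag{13}$$
Then choose $T\ge T_0$ so large that $e^{-\beta t}w(t)$ lies in the relative interior of $N$ for all $w\in N$ and $t\ge T$, and
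$$e^{(T-T_0)/d}>Se^{\beta(T+1)}. \tag{14}$$

### B.2 Nearby economies

**Lemma B.3** *Let $\eta>0$. If $\Delta(A)$ is small enough, then $V_A(s)\ge V^0(w)-\eta$ whenever $w\in N$, $s_1\ge\kappa a_{11}$ and $s_2\ge S$.*

**Proof.** For small $h>0$, use the following strategy.

- On $[0,h]$, take $x=\kappa e_1$ and $c=\kappa/2$.
- At time $h+\tau$, for $0<\tau\le1/h$, take $1-h$ times the greedy controls at time $\tau$, together with $x_2=(1-h)\beta Se^{\beta\tau}$.
- Afterwards take $x=\kappa e_1$ and $c=\kappa$.

As $h\to0$, its utility tends to $V^0(w)$ uniformly on $N$, because $2\kappa\le M(t)\le Ce^{\beta t}$ and $\beta<\rho$.

Fix $h$. On $[0,h]$, the constraint on commodity 1 holds because $s_1\ge\kappa a_{11}$. From time $h$ on, that stock is at least $\kappa h/2$. Together with (11) and (13), this shows that under $A^0$ all remaining constraints hold with uniformly positive slack. The intensities are bounded, so the strategy is admissible for small $\Delta(A)$. ∎

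**Lemma B.4** *Let $\Delta(A_k)\to0$. Let the initial stocks $\bar s^k>0$ satisfy $\bar s_1^k\to0$, $\bar w^k\to w\in N$ and $\liminf V_{A_k}(\bar s^k)\ge V^0(w)$. Then $V_{A_k}(\bar s^k)\to V^0(w)$, and any optimal paths converge to the greedy path from $w$ in the following sense: $\hat s^k$ locally uniformly, $\hat x^k$ locally weakly\* in $L^\infty$, and $c^k$ locally uniformly on $(0,\infty)$.*

**Proof.** The vector with $v_1=m/\lambda$ and $v_{[j]}=1$ satisfies $\hat A^0v=\lambda v$. Fix $\Gamma'\in(\lambda^{-1},\rho)$. For large $k$ we have $\Gamma'\hat A_kv\ge v$ and $\hat A_k^\top\hat x^k\le\hat s^k$. Hence
$$\tfrac d{dt}(v^\top\hat s^k)+v_1c^k=v^\top\hat x^k\le\Gamma'v^\top\hat s^k.$$
Thus $\hat s^k$, $\hat x^k$ and $\int_t^{t+1}c^k$ are bounded by $Ce^{\Gamma't}$, uniformly in $k$. The same holds for $c^k$, because $e^{\rho t/\sigma}c^k$ is nondecreasing by Proposition 3.2(i).

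By weak\* compactness and Helly's theorem, every subsequence has a further subsequence along which $\hat x^k$ converges locally weakly\*, $c^k$ pointwise, and $\hat s^k$ locally uniformly. The limit is admissible for $\hat A^0$ from $(0,w)$.

Since $u(c^k)\le Ce^{\Gamma't}$, Fatou's lemma shows that the utility of the limit is at least the upper limit of $V_{A_k}(\bar s^k)$ along this subsequence. By Lemma B.1 the limit is the greedy path, and the values converge to $V^0(w)$.

Finally, monotone functions that converge a.e. to a continuous function do so locally uniformly on open intervals. This applies to $e^{\rho t/\sigma}c^k$. ∎

### B.3 The growth cone

Call $s>0$ *$\eta$-good for $A$* if $y(w)>0$ and, after dividing $s$ by $y(w)$,
$$w\in N,\qquad s_1\le\eta,\qquad V_A(s)\ge V^0(w)-\eta.$$
Let $\bar M=1+\max_{w\in N}M(T+2)$.

**Lemma B.5** *Given $\varepsilon>0$, there are $\eta,\Delta_0>0$ such that the following holds whenever $\Delta(A)<\Delta_0$. Every optimal path from an $\eta$-good stock with $y=1$ satisfies $\kappa\le c\le\bar M$ on $[1,T+2]$. It is $\eta$-good again at some $t\in[T,T+1]$ with $|\log y(w(t))-\beta t|\le\varepsilon$.*

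**Proof.** For each $k$, choose $\Delta_k\le k^{-2}$ so small that Lemma B.3 holds with tolerance $1/(2k)$ when $\Delta(A)<\Delta_k$. Suppose that the assertion fails for every pair $(\eta,\Delta_0)=(1/k,\Delta_k)$. Take counterexamples $A_k$ and $s^k(\cdot)$.

Passing to a subsequence, $w^k(0)\to w\in N$. Since $V^0$ is continuous, Lemma B.4 applies. Put $y_k(t)=y(w^k(t))$.

For large $k$, the bounds on $c^k$ hold. Throughout $[T,T+1]$, the bound on $\log y_k$ holds as well, and
$$y_k\ge1,\qquad w^k/y_k\in N,\qquad s_1^k\ge\kappa a_{11}^k\,y_k. \tag{15}$$
The last inequality follows from Proposition 3.2(ii), since $c^k/y_k\to e^{-\beta t}M\ge2\kappa$ and $a^k_{11}\to0$. We obtain a contradiction by verifying the two remaining conditions of goodness along a subsequence.

*Step 1: for large $k$, there is $t_k\in[T,T+1]$ with $s_1^k(t_k)\le1/k$.* On this interval, the amount of commodity 1 used as an input is $O(\Delta_k)$. Indeed, $\hat x^k$ is bounded, and
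$$a^k_{21}x^k_2\le\Delta_k\,a^k_{2[0]}x_2^k\le\Delta_k\,w_0^k.$$
If $s_1^k>1/k$ throughout the interval, then $z_1^k$ is bounded away from zero there. By Proposition 3.2(i), $c^k$ is then proportional to $e^{-\rho t/\sigma}$ on $(T,T+1)$. For large $k$ this is impossible, because $c^k$ converges to the positive nondecreasing function $M$.

Put $Y_k=y_k(t_k)$. If $s_2^k(t_k)\ge SY_k$, then (15) and Lemma B.3 show that $s^k(t_k)$ is $(1/k)$-good. We may therefore assume that $s_2^k(t_k)<SY_k$. Then $s_2^k$, $x_2^k$ and $z_2^k$ are uniformly bounded on $[0,T]$.

*Step 2: $\liminf_k\int_1^Tz_2^k>0$.* Otherwise a subsequence of $s_2^k$ converges uniformly on $[1,T]$ to a nondecreasing function $s_2$ with $d\dot s_2=s_2-D$. In particular $s_2\ge D$. Since $d\dot G=G-D$, Lemma B.2 gives
$$s_2(T)\ge s_2(T)-G(T)=\big(s_2(t_0)-G(t_0)\big)e^{(T-t_0)/d}\ge e^{(T-T_0)/d}.$$
But $s_2(T)\le Se^{\beta(T+1)}$, which contradicts (14).

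Hence there is $\zeta>0$ with $\int_1^Tz_2^k/a_{22}^k\ge\zeta$ for all large $k$.

*Step 3: additional units of commodity 2 are almost worthless at $t_k$.* We omit the index $k$ from the path and the matrix. Let $\xi=C_1\Delta_k$, where $C_1$ is a large constant. Consume $(1-\xi)c$ on $[0,t_k]$, and use the intensities
$$x\ \text{ on }[0,1],\qquad (1-\xi)\big(x+a_{22}^{-1}z_2e_2\big)\ \text{ on }(1,T],\qquad (1-\xi)x\ \text{ on }(T,t_k].$$
For $1\le t\le t_k$, the resulting stock is
$$(1-\xi)\Big(s(t)+e_2\int_1^{\min\{t,T\}}\frac{z_2}{a_{22}}\Big)+\xi\Big(s(1)+e_1\int_0^1c\Big).$$
The use of commodity 2 is at most $(1-\xi)s_2$. The additional production uses $O(\Delta_k)$ of each other commodity. For these commodities the last bracket is bounded away from zero, uniformly in $k$. So the strategy is admissible if $C_1$ is large.

At time $t_k$, the stock is at least $(1-\xi)(s(t_k)+\zeta e_2)$. Continue with an optimal strategy from that smaller stock, and divide the whole path by $1-\xi$. Comparison with the original optimal path gives
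$$e^{-\rho t_k}\big[V_A(s(t_k)+\zeta e_2)-V_A(s(t_k))\big]\le V_A\Big(\frac{s(0)}{1-\xi}\Big)-V_A(s(0))=O(\Delta_k).$$
The last estimate uses scaling and the boundedness of the initial values. By concavity and monotonicity,
$$V_A(s(t_k)+SY_ke_2)-V_A(s(t_k))=O(\Delta_k).$$

Dividing both stocks by $Y_k$ multiplies this difference by the bounded factor $Y_k^{\sigma-1}$. Lemma B.3 and (15) now give
$$V_A\big(s(t_k)/Y_k\big)\ge V^0\big(w(t_k)/Y_k\big)-\frac1{2k}-O(k^{-2}).$$
So $s(t_k)$ is $(1/k)$-good for large $k$, a contradiction. ∎

*Proof of part 2.* Take $\eta$ and $\Delta_0$ from Lemma B.5, applied with $\varepsilon/2$. Reduce $\Delta_0$ so that Lemma B.3 holds with this $\eta$ and $\kappa a_{11}<\eta$. The conditions
$$w/y(w)\in\operatorname{int}N,\qquad \kappa a_{11}<s_1/y(w)<\eta,\qquad s_2/y(w)>S,$$
where the interior is relative to $\{y=1\}$, define a nonempty open cone of $\eta$-good stocks.

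Start in this cone with $y=1$. Apply Lemma B.5 repeatedly to the rescaled tails of an optimal path. This gives times $0=t_0<t_1<\cdots$, with gaps in $[T,T+1]$, such that
$$|\log y(w(t_i))-\beta t_i|\le i\varepsilon/2\le t_i\varepsilon/2.$$
On $[t_i+1,t_{i+1}+1]$, the ratio $c/y(w(t_i))$ lies in $[\kappa,\bar M]$. Hence $\underline\gamma$ and $\overline\gamma$ are within $\varepsilon/2$ of $\beta$.

### B.4 The trap

*Proof of part 3.* Now $\rho d>1$. So $\rho a_{22}>1>\rho a_{11}$ for small $\Delta_0$, and $a_{12}>0$ because $A$ is positive. For $\tau\in(0,a_{11})$, take
$$x=e_1,\qquad c(t)=e^{\rho(\tau-t)^+/\sigma},$$
$$\bar s_1=a_{11}+\int_0^\tau(c-1),\qquad \bar s_2=a_{12},\qquad \bar s_{[j]}>a_{1[j]}.$$
This strategy is admissible. As $\tau$ and the $\bar s_{[j]}$ vary, the positive multiples of these initial stocks form an open cone.

Set
$$p_1=e^{-\rho\max\{t,\tau\}},\quad q_1=-\dot p_1,\quad q_2=(p_1-a_{11}q_1)/a_{12}>0,\quad q_{[j]}=0.$$
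Then $p_1=e^{-\rho t}c^{-\sigma}$, and process 1 breaks even. Commodity 2 is fully used. So is commodity 1 whenever $q_1>0$, that is, after time $\tau$. Moreover,
$$a_{12}p_2=\big[(\tau-t)^++\rho^{-1}-a_{11}\big]p_1\le a_{12}q_2/\rho,$$
so $p_2\le a_{22}q_2$. The wheel prices vanish, and $s^\top p\to0$. By Lemma 3.1 the strategy is optimal, and its consumption is constant after time $\tau$. ∎
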